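\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,hyperref}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Z}{\mathbb Z}
\newcommand{\FB}{\mathrm{FB}}
\newcommand{\SB}{\mathrm{SB}}
\newcommand{\GFT}{\mathrm{GFT}}

\begin{document}
\title{Markets of Bounded Traders are Efficient\\ up to a Constant Loss and Subsidy per Good}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In bilateral trade, private information can destroy half of the gains from trade. We ask how much it destroys in a whole market, and find that the answer is governed by the number of goods. Consider $g$ goods and $n$ traders with private quasilinear valuations. Each trades at most $L$ units, partial trades are feasible, and marginal values are bounded by $1$. Complements are allowed. We give a prior-free mechanism that always clears the market with a deficit of at most $23gL$. Under any finitely supported joint distribution of valuations and signals, \emph{every} Bayes-Nash equilibrium of this mechanism loses at most $33gL$ of the first-best gains. For independent priors and $n\ge2g$, removing the subsidy gives $\FB-\SB=O(gL\log(n/g))$, and $\FB-\SB=O(gL)$ when $\FB\ge gL(n/g)^\gamma$ for a fixed $\gamma>0$. In the worst case, a loss of $\Omega(gL)$ is unavoidable for every $n\ge2g$, and the logarithm is necessary when $n\le e^{g/8}$ and $L$ is large.
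\end{abstract}

\tableofcontents

\section{Introduction}

Myerson and Satterthwaite~\cite{MS83} showed that a buyer and a seller with private values generally cannot trade efficiently, voluntarily and without a subsidy. The best mechanism that respects incentives, participation and budget balance is called the \emph{second best}. Liu, Qin, Ren and Wang~\cite{LQRW26} determined its worst-case performance: its gains from trade $\SB$ are at least half of the first-best gains $\FB$, and the factor $1/2$ is tight. The same factor has since been proved for matching markets~\cite{BLWZ26,LQW26} and for multidimensional two-sided markets with additive values and costs~\cite{BCWWX26}.

These guarantees do not improve as the market grows. They cannot, because a large market may consist of many unrelated bilateral trades, each in its own good. When many traders deal in the same goods, one expects competition to remove most of the loss. For one good and single-unit traders, McAfee~\cite{M92} confirmed this with a mechanism that gives up at most one trade. For several goods, the published guarantees that we know of assume substitutes, converge at a square-root rate, or have constants that grow exponentially with the size of the bundle space. This leads to the following question.
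\begin{quote}
How much surplus does private information destroy in a market with many traders, many goods and general valuations?
\end{quote}

We answer it for markets with $g$ goods and $n$ quasilinear traders in which each trader buys or sells at most $L$ units in total. Any part of a trade can be cancelled, and cancelling one unit changes a trader's value by at most $1$. Traders may both buy and sell, valuations may have complements, and competitive equilibria need not exist. Priors are finitely supported and otherwise unrestricted.

\begin{theorem}[Main Result, informal]\label{thm:main}
For such markets there is a mechanism that uses no information about the priors, always clears the market, and never runs a deficit above $23gL$. Under every joint distribution of valuations and signals, every Bayes-Nash equilibrium satisfies
\[
\GFT\ \ge\ \FB-33\,gL .
\]
Moreover, in expectation, the traders' payoffs are within $O(gL)$ in total of what they would get as price takers at one common price vector.
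\end{theorem}

Neither bound depends on $n$. If the gains per trader are of order $L$, the relative loss is $O(g/n)$, so the guarantee is meaningful even when the number of goods is a small constant fraction of the number of traders. The mechanism is not truthful. The theorem says that strategic behavior does little total harm, whichever equilibrium is played.

A designer who knows the prior can recover the subsidy through fees. This bounds the second-best loss.

\begin{theorem}[Second Best, informal]\label{thm:second}
For such markets with independent priors and $n\ge 2g$,
\[
\FB-\SB=O\big(gL\log(n/g)\big).
\]
If $\FB\ge gL(n/g)^\gamma$ for a fixed $\gamma>0$, then $\FB-\SB=O(gL)$. The first bound is tight when $n\le e^{g/8}$ and $L$ is sufficiently large. For every $n\ge2g$, there are markets with $\FB\ge nL/5$ in which the loss is $\Omega(gL)$ even with a subsidy of $nL/40$.
\end{theorem}

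These bounds are additive. They say nothing when $\FB$ is a small multiple of $gL$, which includes the bilateral setting of~\cite{LQRW26}. We make no claim about running time.

\subsection{More Related Work}

Deng, Mao, Sivan and Wang~\cite{DMSW22} gave the first constant approximation to the first best in bilateral trade. For large markets with one good, convergence rates under regularity assumptions on the priors were established in~\cite{GS89,RSW94,CS06}. For several goods, the closest result is the mechanism of Segal-Halevi, Hassidim and Aumann~\cite{SHA18}. It has dominant strategies and exact budget balance, which the mechanism of Theorem~\ref{thm:main} lacks. It requires gross substitutes and sellers who each sell one kind of good. When every good has volume of order $k$, its relative loss is $O(L^{2g+2}\log(gk)/\sqrt k)$.

Guarantees for all equilibria of large auctions were obtained by Swinkels~\cite{S01}, Feldman et al.~\cite{FILRS16} and Cole and Tao~\cite{CT16}, using uncertainty about supply or participation. For one-sided Walrasian auctions with gross substitutes, binomial supplies and constant $g$ and $L$, the relative loss in~\cite{CT16} is $O(\log n/\sqrt n)$. The same paper bounds the price of anarchy of Fisher markets by $e^{g\sigma}$, where $\sigma$ is the largest budget share. This is the closest precedent for the form of our bound. It needs homogeneous gross-substitutes utilities and fails for Leontief utilities. Errors that depend on the number of goods and not on the number of agents are familiar from non-strategic settings, namely the Shapley-Folkman theorem~\cite{S69} and Anderson's core theorem~\cite{A78}.

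Several of our tools are borrowed. The price distribution is the exponential mechanism of McSherry and Talwar~\cite{MT07}, which Diana et al.~\cite{DEKRSZ20} applied to single-good call auctions. Lemma~\ref{lem:clear} is a version of the temperature-times-dimension estimate from simulated annealing~\cite{KV06}. Lemma~\ref{lem:round} is the Shapley-Folkman argument. Bounding all equilibria through one deviation per player is the smoothness method~\cite{R15,ST13}. The main new step is Lemma~\ref{lem:impact}.

\subsection{Technical Overview}

The proof has three stages.
\begin{enumerate}
\item \textbf{We clear the market with random prices.} Competitive prices minimize the sum of the traders' indirect utilities. We draw prices from the Gibbs distribution of the reported sum at a temperature $\mu$. Integration by parts shows that the average excess demand comes only from the boundary of the price range, and that the randomness costs the designer at most $g\mu$.

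\item \textbf{We charge each trader's price impact to her own misreport.} One trader changes the price density by a factor $e^{O(L/\mu)}$, so she can gain $O(L^2/\mu)$ by moving prices. Summing this over traders gives the bound $nL^2/\mu+g\mu$, which is of order $L\sqrt{ng}$ at best. To remove $n$, we bound her gain by a small fraction of two quantities. One is the surplus she forgoes by demanding the wrong bundles. The other measures how her reported demand varies over the likely prices, and its sum over \emph{all} traders is at most $g\mu$. A temperature $\mu=O(L)$ then suffices.

\item \textbf{We pay for the subsidy with an occasional fee.} We examine per-unit fees $1/2,1/4,\dots$. Either one of them raises money at a bounded cost in surplus per unit of revenue, or the first best is itself small.
\end{enumerate}

\section{Preliminaries}

\paragraph{Notation.} For $x,y\in\Z^g$, write $y\sqsubseteq x$ if every $y_k$ lies between $0$ and $x_k$. Positive coordinates are purchases and negative coordinates are sales. The function $\log$ has base $2$.

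\begin{definition}[Market]\label{def:market}
A market has $g$ goods, $n$ traders and an integer $L\ge1$. Trader $i$ has a public set $X_i\subseteq\Z^g$ of net trades. It contains $0$, satisfies $\|x\|_1\le L$ for all $x\in X_i$, and contains every $y\sqsubseteq x$ whenever it contains $x$. Her private valuation $v_i:X_i\to\mathbb R$ is \emph{admissible}, meaning that $v_i(0)=0$ and
\[
|v_i(x)-v_i(y)|\le\|x-y\|_1\qquad\text{whenever }y\sqsubseteq x .
\]
Her payoff is $v_i(x_i)$ minus her payment. An allocation $(x_1,\dots,x_n)$ is \emph{feasible} if $\sum_ix_i=0$.
\end{definition}

Bilateral trade with values in $[0,1]$ is the case $g=L=1$, $X_1=\{0,1\}$ and $X_2=\{0,-1\}$. If marginal values are bounded by $H$ instead of $1$, our bounds on losses and deficits are multiplied by $H$. They therefore do not depend on how finely the goods are divided.

Each trader observes a signal that includes her own valuation. The joint distribution of the signals, called the \emph{information structure}, is arbitrary and has finite support. An \emph{equilibrium} is a mixed Bayes-Nash equilibrium. Our mechanisms have finitely many reports, so equilibria exist. We write
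\[
\GFT=\E\sum_iv_i(x_i),\qquad \FB=\E\max_{x\text{ feasible}}\sum_iv_i(x_i).
\]
For independent priors, $\SB$ is the supremum of $\GFT$ over direct mechanisms that are Bayesian incentive compatible (BIC), interim individually rational (IR) and strongly budget balanced, so that payments sum to zero at every profile.

The \emph{indirect utility} of trader $i$ at prices $p\in\mathbb R^g$ is the convex function
\[
u_i(p)=\max_{x\in X_i}\,[v_i(x)-p\cdot x].
\]

\begin{definition}[Competitive Gap]
For a feasible allocation $x$ and prices $p$, let
\[
\Gamma(x,p)=\sum_i\Big[u_i(p)-\big(v_i(x_i)-p\cdot x_i\big)\Big]=\sum_iu_i(p)-\sum_iv_i(x_i).
\]
\end{definition}

Each bracket is nonnegative, and $\Gamma(x,p)=0$ exactly when $(x,p)$ is a competitive equilibrium. In particular, $\sum_iu_i(p)$ is at least the value of every feasible allocation. Hence, for any random prices $p$,
\begin{equation}\label{eq:dual}
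\FB-\GFT\le\E\,\Gamma(x,p).
\end{equation}

\section{From Random Prices to Feasible Trades}\label{sec:mech}

The proofs of the two lemmas in this section are in Appendix~\ref{app:mech}. Set
\[
Q=[-2,2]^g,\qquad \mu=21L .
\]
Trader $i$ either reports an admissible valuation $w_i$ with values in $\frac1n\Z$ or abstains. Let $\hat u_i(p)=\max_{x\in X_i}[w_i(x)-p\cdot x]$, and let $\hat x_i(p)$ be a maximizer, with ties broken by a fixed order. If she abstains, put $\hat u_i\equiv0$ and $\hat x_i\equiv0$. In either case $\hat u_i$ is convex and piecewise linear, and $-\hat x_i(p)$ is a subgradient of $\hat u_i$ at $p$. Admissibility gives $|v_i(x)|\le\|x\|_1$, and likewise for $w_i$, so
\begin{equation}\label{eq:range}
0\le u_i(p)\le3L\quad\text{and}\quad0\le\hat u_i(p)\le3L\qquad\text{for }p\in Q .
\end{equation}

Let $\nu$ be the probability density on $Q$ with
\[
\nu(p)\ \propto\ \exp\Big(-\frac1\mu\sum_i\hat u_i(p)\Big).
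\]
Define the mean price, the mean excess demand and the mean total payment by
\[
\bar p=\E_\nu[p],\qquad z=\sum_i\E_\nu[\hat x_i(p)],\qquad M=\sum_i\E_\nu[p\cdot\hat x_i(p)] .
\]

\begin{lemma}[Average Clearing]\label{lem:clear}
For every report profile, $M\ge2\|z\|_1-g\mu$.
\end{lemma}

Thus any average imbalance earns the designer $2$ per unit, which is more than a trader loses when a unit is cancelled. At a single sampled price the imbalance may be much larger. Each trader cares only about her own lottery, however, so we are free to correlate the lotteries differently.

\begin{lemma}[Correlated Rounding]\label{lem:round}
There are random vectors $Y_1,\dots,Y_n$ such that each $Y_i$ has the law of $\hat x_i(p)$ under $p\sim\nu$, and $\|\sum_iY_i-z\|_1\le2gL$ always.
\end{lemma}

\begin{definition}[Gibbs Market]
Given the reports, the mechanism takes three steps.
\begin{enumerate}
\item Charge trader $i$ the amount $\E_\nu[p\cdot\hat x_i(p)]$.
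\item Draw tentative trades $Y_1,\dots,Y_n$ as in Lemma~\ref{lem:round}, and let $Z=\sum_iY_i$.
\item For each good $k$, cancel $Z_k$ purchased units if $Z_k>0$, and $|Z_k|$ sold units if $Z_k<0$, in any fixed order. Pay each trader $1$ for each of her cancelled units.
\end{enumerate}
The remaining trades $x_i\sqsubseteq Y_i$ are executed.
\end{definition}

\begin{proposition}\label{prop:budget}
For every report profile and every draw, the allocation is feasible. The number $s$ of cancelled units satisfies $M\ge2s-25gL$, and the deficit $s-M$ is at most $23gL$.
\end{proposition}

\begin{proof}
Step 3 makes the trades sum to zero, and $x_i\in X_i$ because $x_i\sqsubseteq Y_i$. We have $s=\|Z\|_1\le\|z\|_1+2gL$. Both inequalities follow from this and $M\ge2\|z\|_1-21gL$.
\end{proof}

\section{Lower Bound: Every Equilibrium is Nearly Efficient}\label{sec:eq}

\subsection{Misallocation and Price Impact}

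In this subsection, fix a report profile and true valuations with values in $\frac1n\Z$, so that truthful reporting is allowed. Averaging over the mechanism's draws, let $U_i$ be trader $i$'s payoff and $S_i$ her number of cancelled units. Let $T_i$ be her expected payoff if she alone switches to the truthful report. Define
\begin{align*}
\ell_i(p)&=u_i(p)-\big[v_i(\hat x_i(p))-p\cdot\hat x_i(p)\big],\\
\beta_i(p,q)&=\hat u_i(q)-\hat u_i(p)+(q-p)\cdot\hat x_i(p).
\end{align*}
The first is the surplus she forgoes at prices $p$ by misreporting. The second is the error of the linear approximation to her reported indirect utility. Both are nonnegative. Throughout, $p$ and $q$ are independent draws from $\nu$.

\begin{lemma}[Payoffs]\label{lem:payoff}
$\E_\nu[u_i-\ell_i]\le U_i\le\E_\nu[u_i-\ell_i]+2S_i$.
\end{lemma}

\begin{proof}
Before Step 3, her expected payoff is $\E[v_i(Y_i)]-\E_\nu[p\cdot\hat x_i(p)]=\E_\nu[u_i-\ell_i]$. Each cancelled unit changes her value by an amount in $[-1,1]$ and pays her $1$.
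\end{proof}

\begin{lemma}[Total Curvature]\label{lem:curv}
$\sum_i\E\,\beta_i(p,q)\le g\mu$.
\end{lemma}

\begin{proof}
The terms $\hat u_i(q)$ and $\hat u_i(p)$ cancel in expectation. So the sum equals $\bar p\cdot z-M\le2\|z\|_1-M$, and Lemma~\ref{lem:clear} applies.
\end{proof}

The next lemma bounds how far a trader moves the prices against herself by switching to the truth.

\begin{lemma}[Price Impact]\label{lem:impact}
$T_i\ge\E_\nu[u_i]-\frac15\big(\E_\nu[\ell_i]+\E\,\beta_i(p,q)\big)$.
\end{lemma}

\begin{proof}
Drop the index $i$, and let $d=u-\hat u$ and $h=e^{-d/\mu}$. After the switch, the price density is $\nu'=h\nu/\E_\nu[h]$. Lemma~\ref{lem:payoff}, applied to the new profile where her $\ell$ vanishes, gives $T\ge\E_{\nu'}[u]$. By the symmetry between $p$ and $q$,
\[
\E_\nu[u]-\E_{\nu'}[u]
=\frac{\E\big[(u(p)-u(q))\,h(q)\big]}{\E_\nu[h]}
=\frac{\E\big[(u(p)-u(q))\,(h(q)-h(p))\,\mathbf 1\{d(p)>d(q)\}\big]}{\E_\nu[h]} .
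\]
When $d(p)>d(q)$, we have $0\le h(q)-h(p)\le h(q)\,(d(p)-d(q))/\mu$. By~\eqref{eq:range}, $u(p)-u(q)\le3L$ and $h(q)/\E_\nu[h]\le e^{6L/\mu}$. Since $\frac{3L}{\mu}e^{6L/\mu}=\frac17e^{2/7}<\frac15$,
\begin{equation}\label{eq:tilt}
\E_\nu[u]-\E_{\nu'}[u]\le\tfrac15\,\E\big[(d(p)-d(q))_+\big].
\end{equation}

It remains to bound the variation of $d$. The trade $\hat x(p)$ is available at prices $q$, so
\[
u(q)\ \ge\ v(\hat x(p))-q\cdot\hat x(p)\ =\ u(p)-\ell(p)-(q-p)\cdot\hat x(p).
\]
Rearranging and adding $\hat u(q)-\hat u(p)$ to both sides gives
\[
d(p)-d(q)\le\ell(p)+\beta(p,q).
\]
The right-hand side is nonnegative, so it also bounds the positive part in~\eqref{eq:tilt}.
\end{proof}

\subsection{The Main Theorem}

\begin{theorem}\label{thm:eq}
Consider any market as in Definition~\ref{def:market}, any information structure, and any equilibrium of the Gibbs market. The equilibrium is interim IR, and:
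\begin{enumerate}
\item $\E\,\Gamma(x,\bar p)\le33gL$, and hence $\GFT\ge\FB-33gL$;
\item $\E\sum_i|U_i-u_i(\bar p)|\le300gL$, where $U_i$ is the payoff of trader $i$ averaged over the mechanism's draws.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $\tilde v_i=\lfloor nv_i\rfloor/n$. It is admissible because $\|x-y\|_1$ is an integer, and $0\le v_i-\tilde v_i\le1/n$. Every type can report $\tilde v_i$. By Lemma~\ref{lem:payoff} this earns a nonnegative expected payoff under $\tilde v_i$, and hence under $v_i$. This proves interim IR.

From now on, evaluate all outcomes with the rounded valuations. Rounding lowers each payoff and each indirect utility by an amount in $[0,1/n]$. So each of the two quantities in the theorem changes by at most $1$, and the traders' total expected gain from switching individually to the report $\tilde v_i$ is at most $1$.

Put $B=gL\ge1$. Taking expectations over valuations and equilibrium reports, let
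\[
A=\E\sum_i\E_\nu[u_i],\quad
\Lambda=\E\sum_i\E_\nu[\ell_i],\quad
S=\E\sum_iS_i,\quad
U=\E\sum_iU_i,\quad
G=\E\sum_i\tilde v_i(x_i).
\]
Lemma~\ref{lem:payoff} gives
\begin{equation}\label{eq:upper}
U\le A-\Lambda+2S .
\end{equation}
The equilibrium condition, with Lemmas~\ref{lem:curv} and~\ref{lem:impact} and $g\mu=21B$, gives
\begin{equation}\label{eq:lower}
U\ \ge\ \E\sum_iT_i-B\ \ge\ A-\tfrac15\Lambda-\tfrac{26}5B .
\end{equation}
Comparing~\eqref{eq:upper} with~\eqref{eq:lower} yields
\begin{equation}\label{eq:lambda}
\Lambda\le\tfrac52S+\tfrac{13}2B .
\end{equation}
Substituting this into~\eqref{eq:lower} gives $U\ge A-\frac12S-\frac{13}2B$.

The gains from trade equal the traders' payoffs plus the designer's net revenue, so $G=U+\E[M]-S$. Proposition~\ref{prop:budget} gives $\E[M]-S\ge S-25B$. Therefore
\begin{equation}\label{eq:key}
(A-G)+\tfrac12S\le31.5\,B .
\end{equation}

By convexity, $u_i(\bar p)\le\E_\nu[u_i]$. Hence $0\le\E\,\Gamma(x,\bar p)\le A-G\le31.5B$. Undoing the rounding and using~\eqref{eq:dual} proves the first claim.

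For the second claim, Lemma~\ref{lem:payoff} gives
\[
|U_i-u_i(\bar p)|\le\big(\E_\nu[u_i]-u_i(\bar p)\big)+\E_\nu[\ell_i]+2S_i .
\]
Since $\E\sum_iu_i(\bar p)\ge G$, the expected sum is at most $(A-G)+\Lambda+2S$. By~\eqref{eq:lambda} and~\eqref{eq:key}, this is at most $(A-G)+\frac92S+\frac{13}2B\le290B$. Undoing the rounding completes the proof.
\end{proof}

Proposition~\ref{prop:budget} and Theorem~\ref{thm:eq} together give Theorem~\ref{thm:main}.

\begin{remark}
The proof uses only one deviation per trader, namely to her rounded true valuation. It therefore bounds the loss of any joint distribution of valuations and reports, such as a coarse correlated equilibrium or a history of repeated play. If the traders' expected regrets against that deviation sum to $R\ge0$, the bound in the first claim becomes $33gL+\frac54R$.
\end{remark}

\begin{remark}
A guarantee for every equilibrium needs a subsidy at some report profiles. Suppose a mechanism lets traders abstain, clears the market and never runs a deficit. A lone participant can then neither trade nor be paid, so universal abstention is an equilibrium.
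\end{remark}

\section{From Subsidy to Budget Balance}\label{sec:bb}

For $\tau\in[0,1]$, let $\mathcal G_\tau$ be the Gibbs market with all of its payments doubled and with an additional fee of $\tau$ on every unit actually bought or sold. A trader's payoff in $\mathcal G_\tau$ is twice her payoff in the Gibbs market under the admissible valuation $\frac12(v_i(x)-\tau\|x\|_1)$. Define
\[
W(\tau)=\E\max_{x\text{ feasible}}\sum_i\big(v_i(x_i)-\tau\|x_i\|_1\big),\qquad D=66gL .
\]

\begin{lemma}\label{lem:fee}
Every equilibrium of $\mathcal G_\tau$ is interim IR and has $\GFT\ge W(\tau)-D$. The designer's expected net revenue is at least $\max\{-D,\ W(\tau)-W(2\tau)-2D\}$.
\end{lemma}

\begin{proof}
Let $V=\E\sum_i\|x_i\|_1$ be the equilibrium volume. Theorem~\ref{thm:eq} gives interim IR and $\GFT-\tau V\ge W(\tau)-D$. Proposition~\ref{prop:budget} shows that the net revenue is at least $\tau V-D$. The equilibrium allocation is feasible, so
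\[
W(2\tau)\ge\GFT-2\tau V\ge W(\tau)-D-\tau V .
\]
Thus $\tau V\ge W(\tau)-W(2\tau)-D$, and also $\tau V\ge0$.
\end{proof}

\begin{theorem}\label{thm:bb}
Consider a market as in Definition~\ref{def:market} with $n\ge2g$, and any information structure. Let $J=\lceil\log(n/g)\rceil$. There is a mechanism, depending on the prior, in which every equilibrium is interim IR, has nonnegative expected net revenue, and satisfies
\[
\FB-\GFT\le600\,gL\,J .
\]
If $\FB\ge gL(n/g)^\gamma$ with $\gamma\in(0,1]$, the mechanism can be chosen so that $\FB-\GFT=O(gL/\gamma^2)$. For independent priors, the same bounds hold for $\FB-\SB$.
\end{theorem}

\begin{proof}
Let $R_j=\FB-W(2^{-j})$ and $\Delta_j=R_{j-1}-R_j$. Admissibility gives $W(1)=0$, so $R_0=\FB$. The volume never exceeds $nL$, so $R_J\le2^{-J}nL\le D$. Fix a real number $K\ge1$.

\emph{Case 1: $\Delta_j\ge2D+R_j/K$ for some $j\in\{1,\dots,J\}$.} Toss a public coin before the traders report. Run $\mathcal G_{2^{-j}}$ with probability $\lambda=D/(\Delta_j-D)\le1$, and run $\mathcal G_0$ otherwise. By Lemma~\ref{lem:fee}, the expected net revenue is at least $\lambda(\Delta_j-2D)-(1-\lambda)D=0$. The loss is at most
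\[
D+\lambda R_j\le D+\frac{DR_j}{D+R_j/K}\le(K+1)D .
\]

\emph{Case 2: there is no such $j$.} Then $R_{j-1}+2KD\le(1+1/K)(R_j+2KD)$ for all $j\in\{1,\dots,J\}$. Iterating gives
\begin{equation}\label{eq:small}
\FB\le e^{J/K}(R_J+2KD)\le3Ke^{J/K}D .
\end{equation}
In this case we allow no trade, and the loss is $\FB$.

With $K=J$, the loss in either case is at most $3eJD\le600gLJ$.

Now suppose $\FB\ge gL(n/g)^\gamma$, and take $K=3/\gamma$. Case 1 loses $O(gL/\gamma)$. In Case 2, $J\le1+\log(n/g)$ gives $e^{J/K}\le2(n/g)^{\gamma/2}\le2\sqrt{\FB/(gL)}$. Then~\eqref{eq:small} forces $\FB\le(396K)^2gL$.

Finally, let the priors be independent. By the revelation principle, any equilibrium yields a BIC and interim IR direct mechanism with the same gains and nonnegative expected revenue. We balance its budget in the standard way (see~\cite{BN09}). Let $P_i(v_i)$ be the interim payment of trader $i$, and let $\bar P_i$ be its mean. With indices modulo $n$, charge her
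\[
P_i(v_i)-\big(P_{i+1}(v_{i+1})-\bar P_{i+1}\big)-\frac1n\sum_j\bar P_j .
\]
These charges sum to zero at every profile. By independence, they lower each interim payment by the constant $\frac1n\sum_j\bar P_j\ge0$, so BIC and interim IR are preserved.
\end{proof}

\section{Upper Bound: Tightness via Two Examples}\label{sec:tight}

The proofs for this section are in Appendix~\ref{app:tight}. In the first example, each good has equally many buyers and sellers. Almost all of them are eager to trade, but occasionally one is reluctant. Serving every reluctant trader would give all the eager traders too much rent.

\begin{theorem}\label{thm:tight1}
For all $g$, $L$ and $n\ge2g$, there is a market with independent priors and $\FB\ge nL/5$ with the following property. Every BIC and interim IR mechanism with expected deficit at most $nL/40$ has $\FB-\GFT\ge gL/320$.
\end{theorem}

By the revelation principle, this also applies to interim IR equilibria of indirect mechanisms. For $n\ge920g$, the loss in Theorem~\ref{thm:main} is therefore optimal up to a constant factor, even among mechanisms that know the prior and select their equilibrium.

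In the second example, buyers want a common bundle and sellers produce in lots. The two never fit together well, so any substantial trade incurs a cost of order $gL$. The buyers' values are spread over many scales. They generate a surplus of order $gL\log(n/g)$, but too little revenue to cover that cost.

\begin{theorem}\label{thm:tight2}
There is an absolute constant $c>0$ such that, whenever $2g\le n\le e^{g/8}$ and $L$ is sufficiently large, some market with independent priors has
\[
\FB-\SB\ge c\,gL\log(n/g).
\]
\end{theorem}

Theorems~\ref{thm:bb}, \ref{thm:tight1} and~\ref{thm:tight2} together give Theorem~\ref{thm:second}. We do not know whether the logarithm persists for $n>e^{g/8}$, or whether it can be removed for concave valuations.

\appendix

\section{Omitted Proofs in Section~\ref{sec:mech}}\label{app:mech}

\begin{proof}[Proof of Lemma~\ref{lem:clear}]
Let $\zeta(p)=\sum_i\hat x_i(p)$. The density $\nu$ is Lipschitz on $Q$, and $\nabla\hat u_i=-\hat x_i$ almost everywhere. Hence $\zeta_k\nu=\mu\,\partial_k\nu$ almost everywhere. Let $m_k^\pm\ge0$ be the integral of $\nu$ over the face $\{p_k=\pm2\}$ of $Q$. Integrating along the $k$th coordinate gives
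\[
z_k=\mu\int_Q\partial_k\nu=\mu\,(m_k^+-m_k^-),\qquad
\E_\nu[p_k\zeta_k]=\mu\int_Qp_k\,\partial_k\nu=\mu\,(2m_k^++2m_k^--1).
\]
So $\E_\nu[p_k\zeta_k]\ge2|z_k|-\mu$. Summing over $k$ proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Consider the polytope of tuples $(\sigma_1,\dots,\sigma_n)$ in which $\sigma_i$ is a distribution on $X_i$ and the means sum to $z$. It is defined by nonnegativity and $n+g$ linear equations. A vertex therefore has at most $n+g$ positive coordinates, so at most $g$ of its distributions are not point masses.

The tuple of laws of the $\hat x_i(p)$ lies in this polytope. Write it as a convex combination of vertices, draw a vertex according to the weights, and then draw $Y_i\sim\sigma_i$ independently. Each $Y_i$ has the required law. At most $g$ of the $Y_i$ differ from their means under the drawn vertex, each by at most $2L$ in $\ell_1$ norm.
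\end{proof}

\section{Omitted Proofs in Section~\ref{sec:tight}}\label{app:tight}

\begin{proof}[Proof of Theorem~\ref{thm:tight1}]
Let $r=\lfloor n/(2g)\rfloor\ge n/(4g)$ and $\varepsilon=1/(20r)$. Each good has $r$ buyers and $r$ sellers, who trade up to $L$ units of that good only. Any remaining traders have $X_i=\{0\}$. Each buyer and seller is independently \emph{weak} with probability $\varepsilon$ and \emph{strong} otherwise. A buyer's value per unit is $1$ if she is strong and $1/4$ if she is weak. A seller's cost per unit is $0$ if she is strong and $3/4$ if she is weak. Letting everyone trade in full shows that $\FB\ge(1-2\varepsilon)grL\ge nL/5$.

Fix a mechanism. Let $f_i=\|x_i\|_1/L$, and let $\varphi_i=\E[f_i\mid i\text{ is weak}]$. A strong trader can report that she is weak, so BIC and IR give her a payoff of at least $\frac34L\varphi_i$. Total expected payoffs equal $\GFT$ plus the expected deficit, which is at most $grL+nL/40\le1.1\,grL$. Hence
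\[
\sum_i\varphi_i\le\frac{1.1\,gr}{\frac34(1-\varepsilon)}\le1.55\,gr .
\]

Let $\mathcal E_i$ be the event that $i$ is the only weak trader of her good. Its probability is $\varepsilon(1-\varepsilon)^{2r-1}\ge0.9\,\varepsilon$. On $\mathcal E_i$, the first best for that good is $(r-1)L+L/4$, while the mechanism obtains at most $(r-1)L+f_iL/4$. The loss in each good is always nonnegative, and the events $\mathcal E_i$ for one good are disjoint. Summing over the $2gr$ buyers and sellers,
\[
\FB-\GFT\ge\frac L4\sum_i\E\big[(1-f_i)\mathbf 1_{\mathcal E_i}\big]
\ge\frac L4\sum_i\varepsilon\,(0.9-\varphi_i)
\ge\frac{L\varepsilon}4\cdot\frac{gr}4=\frac{gL}{320}.\qedhere
\]
\end{proof}

The second example needs a bundle whose multiples stay far from whole lots.

\begin{lemma}\label{lem:lattice}
Let $2g\le N<e^{g/8}$. For all sufficiently large $L$, there is $y\in\Z^g$ with $L/(2g)\le y_k\le L/g$ for all $k$, such that $my$ has $\ell_1$ distance at least $gL/32$ from $L\Z^g$ for every integer $m\in[2g,N]$.
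\end{lemma}

\begin{proof}
Draw $\eta$ uniformly from the open box $(\frac1{2g},\frac1g)^g$, and fix $m\in[2g,N]$. Each $m\eta_k$ is uniform on an interval of length $a\ge1$. It lies within $1/16$ of an integer with probability at most $\lceil a\rceil/(8a)\le1/4$. By Hoeffding's inequality, the probability that this happens for at least half of the coordinates is at most $e^{-g/8}$.

A union bound over $m$ gives an $\eta$ such that every $m\eta$ has $\ell_1$ distance strictly greater than $g/32$ from $\Z^g$. These finitely many conditions, and membership in the box, are open. So $y=\lfloor L\eta\rfloor$ works for all large $L$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tight2}]
Theorem~\ref{thm:tight1} covers the case where $n/g$ is below any absolute constant, so assume that $n/g$ is large. Let $N=\lfloor n/3\rfloor$, take $y$ from Lemma~\ref{lem:lattice}, and set
\[
\rho=\frac{gL}{128},\qquad I=\Big\lfloor\log\frac N{2g}\Big\rfloor\ge\log(n/g)-4 .
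\]

\paragraph{The market.}
There are $N$ buyers with trade set $\{x:x\sqsubseteq y\}$. Note that $L/2\le\|y\|_1\le L$. A buyer of type $\theta$ has valuation
\[
v_\theta(x)=\theta\,a(x)-\mathrm{pen}(x),\qquad
a(x)=\frac{\|x\|_1}{\|y\|_1},\qquad
\mathrm{pen}(x)=\tfrac12\min\{\|x\|_1,\|y-x\|_1\}.
\]
Types are independent and take the values $t_j=2^j\rho/N$ for $j=0,\dots,I$, with $\Pr[\theta\ge t_j]=2^{-j}$. Since $t_I\le\rho/(2g)\le\|y\|_1/2$, the valuations are admissible.

Each good has $\lceil N/g\rceil$ sellers with known valuations. A seller can supply any $s\in\{0,\dots,L\}$ units of her good, at a penalty of $\frac12\min\{s,L-s\}$. There are at most $2N+g\le n$ buyers and sellers, and any remaining traders have $X_i=\{0\}$.

\paragraph{First-best benchmark.}
Let $\Theta$ be the sum of the buyers' types, and let $H=\E\Theta=\rho(1+I/2)$. Then
\[
\E\Theta^2\le H^2+t_IH\le\tfrac32H^2 .
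\]
The sellers can supply $y$ to every buyer with at most one partial lot per good. Hence $\FB\ge H-gL/4$.

\paragraph{The cost of substantial trade.}
For a feasible allocation, let $C$ be the total penalty of all buyers and sellers. Let $m$ be the number of buyers with $\|y-x_i\|_1<\|x_i\|_1$. Round these buyers' trades to $y$, the other buyers' trades to $0$, and each seller's supply to the nearer of $0$ and $L$. This moves the sum of the trades by at most $2C$ in $\ell_1$ norm, from $0$ to a point of $my+L\Z^g$. By Lemma~\ref{lem:lattice},
\begin{equation}\label{eq:fixed}
m\ge2g\quad\Longrightarrow\quad C\ge gL/64=2\rho .
\end{equation}

\paragraph{Second-best surplus.}
Fix a BIC, interim IR and budget-balanced mechanism. For one buyer, let $a_j$ be the interim expectation of $a(x_i)$ at type $t_j$, and let $\pi_j$ be her interim payoff. BIC and IR give $\pi_0\ge0$ and $\pi_{j+1}\ge\pi_j+t_ja_j$. Her expected payoff is therefore at least
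\[
\sum_{j<I}2^{-j-1}t_ja_j=\sum_{j<I}\Pr[\theta=t_j]\,t_ja_j .
\]
It follows that her expected payment plus her expected penalty is at most $\Pr[\theta=t_I]\,t_I=\rho/N$. By IR, the sellers' expected receipts cover their expected penalties. Budget balance then gives $\E C\le\rho$, and~\eqref{eq:fixed} gives $\Pr[m\ge2g]\le1/2$.

A buyer who is not counted in $m$ has $\mathrm{pen}(x_i)=\frac12\|x_i\|_1$, so her value is at most $0$. When $m<2g$, the gains are thus at most $2g\,t_I\le\rho$. Otherwise they are at most $\Theta$. By the Cauchy-Schwarz inequality,
\[
\GFT\le\rho+\sqrt{\tfrac12\,\E\Theta^2}\le\rho+\tfrac78H .
\]
Consequently,
\[
\FB-\SB\ \ge\ \frac H8-\rho-\frac{gL}4\ \ge\ gL\Big(\frac I{2048}-\frac13\Big).
\]
This is $\Omega(gL\log(n/g))$ once $n/g$ exceeds an absolute constant.
\end{proof}

\end{document}
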